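# Stable Clients, Unstable Model: An Exact Analysis of Stability in Federated System Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated system identification, $M$ clients observe different linear systems and a server returns one model. We ask whether this model is stable when every client is. For client updates that act through a scalar function of the local Gram matrix, we determine the worst case exactly in the large-sample limit. The spectral radius can exceed the clients' decay rate by the factor $(\gamma+1)/(2\sqrt\gamma)$, where $\gamma$ is the multiplicative distance from that function to an explicit cone. For `FedAvg` with $K$ local steps the factor reaches $(K+1)/(2\sqrt K)$, whereas `FedLin` preserves stability. When the clients are contractions, the updates that preserve stability in every dimension are exactly the mixtures of proximal steps. In particular, `FedAvg` is then safe with one local step and with infinitely many, and with no other number. These failures occur at arbitrarily small heterogeneity. We also give a finite-sample stability guarantee for the safe updates.

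## 1. Introduction

An identified model is usually simulated, placed inside a predictor, or used to design a controller. In each case an unstable model of a stable plant is a qualitative error, even if its parameters are nearly correct. For a single stable system this error disappears with enough data, because least squares is consistent.

That argument is unavailable in the federated setting of Wang, Toso and Anderson (2022). Their meta-algorithm `FedSysID` fits one model to $M$ systems that are $\epsilon$-close in spectral norm, and it accepts any federated optimizer as its client update. Their error bound contains a heterogeneity term, roughly $\epsilon$ times the condition number of a state covariance, which does not shrink with more data. The bound certifies stability only if this term is smaller than the clients' distance to instability. Lightly damped systems need not satisfy that condition.

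We study stability directly and ask two questions: i) *Which client updates return a stable model whenever all clients are stable?* ii) *For the other updates, how large can the spectral radius be?* We treat general stable clients and also contractive clients, for which $\|A_i\|<1$, as for dissipative systems in energy coordinates. Contractions form a convex set, so one might expect any averaging scheme to be safe for them. This turns out to be false.

### Contributions

- **Exact worst case:** We compute the largest spectral radius of the federated model for every spectral client update, state dimension and stability margin (Theorem 2). Two clients suffice to approach it.

- **Safe updates:** For stable clients, only pooled least squares is safe. For contractive clients, the updates that are safe in all dimensions are the mixtures of `FedProx` steps. Small heterogeneity does not enlarge either class (Corollary 3).

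- **Influence of local steps:** We evaluate the worst case for `FedAvg` (Theorem 4). For contractive clients with $n$ states, a safe $K$-step gradient method other than a single gradient step exists if and only if $K\ge n$ (Theorem 5).

- **Finite samples and rounds:** We prove a stability guarantee with no heterogeneity term (Theorem 6), and show that client sampling can destroy the stability of the iterates (Proposition 7).

**Notation:** We write $\|A\|$ for the spectral norm and $\rho(A)$ for the spectral radius, and call $A$ stable if $\rho(A)<1$. The symbol $\preceq$ denotes the positive semidefinite order. Scalar functions act on symmetric matrices through their eigenvalues. Throughout,
$$\phi(\gamma)\triangleq\frac{\gamma+1}{2\sqrt\gamma},\qquad \phi(\infty)\triangleq\infty .$$

## 2. Related Work

**System identification:** The stability of Yule–Walker estimates is classical (Whittle, 1963), and our positive result for pooled least squares rests on the same Lyapunov argument. Stability can also be imposed as a constraint (Lacy and Bernstein, 2003). Xin et al. (2022) and Wang, Toso and Anderson (2022) bound the parameter error when data from similar systems are combined. Keçeci et al. (2025) point out that an unstable local estimate can make a federated model unstable. In our examples every local estimate is exact and stable, and the aggregation creates the instability. We know of no earlier characterization of the updates for which this happens.

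**Federated learning:** The updates considered here include `FedAvg` (McMahan et al., 2017), `FedProx` (Li et al., 2020) and `FedLin` (Mitra et al., 2021). On quadratic losses, local updates converge to matrix-weighted averages of the local solutions (Pathak and Wainwright, 2020; Charles and Konečný, 2021). Charles and Konečný bound the distance from this limit to the pooled solution, and M. Wang (2026) obtains an exact trade-off between such bias and conditioning. We use an additional fact that is specific to dynamical data: a client's Gram matrix is a Lyapunov certificate for its own solution.

**Operator theory:** Pick functions describe exact interpolation between Hilbert norms (Foiaş and Lions, 1961; Donoghue, 1967), and finite-dimensional versions are studied by Ameur, Kaijser and Silvestrov (2007). Our lower bound for contractions uses a theorem of Ameur (2003).

The expression $\frac12(c+c^{-1})$ relates norms to numerical radii in Davidson, Paulsen and Woerdeman (2018), and our upper bound adapts their Lemma 2.1. Their converse enlarges the dimension, while ours holds at fixed $n$ and produces an eigenvalue of a federated model. The moment argument in Theorem 5 is in the spirit of Hansen, Ji and Tomiyama (2004).

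## 3. Stability in Centralized System Identification

Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^p. \tag{1}$$
The initial state, inputs and noises are independent centered Gaussians with covariances $\sigma_x^2I$, $\sigma_u^2I$ and $\sigma_w^2I$, all positive definite. We observe $N$ independent rollouts of length $T$. The matrices $Z$, $X$ and $W$ have columns $z_t=(x_t,u_t)$, $x_{t+1}$ and $w_t$, so that $X=\Theta Z+W$ with $\Theta=[A\;\;B]$.

Least squares depends on the data through $\hat H=ZZ^\top/(NT)$ and $\hat C=XZ^\top/(NT)$. Their expectations, which we call the *exact moments*, are
$$H=\operatorname{diag}(\Gamma,\sigma_u^2I),\qquad C=\Theta H,\qquad\text{where }\ \Gamma\triangleq\frac1T\sum_{t=0}^{T-1}P_t,\quad P_t\triangleq\mathbb E\,x_tx_t^\top .$$
We call $\Gamma$ the Gramian.

**Lemma 1.** *With $V=\sigma_w^2I+\sigma_u^2BB^\top$,*
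$$\Gamma-A\Gamma A^\top=V-\frac{P_T-P_0}{T}.$$
*If $A$ is stable and $T\sigma_w^2>\sup_t\|P_t\|$, then $A\Gamma A^\top\preceq\beta^2\Gamma$ for some $\beta<1$. This inequality in turn implies $\rho(A)\le\beta$.*

The proofs of this and all later results are in the Appendix.

## 4. Stability in Federated System Identification

A *fleet* consists of $M$ clients of the form (1). Client $i$ has its own matrices $\Theta_i=[A_i\;\;B_i]$, its own variances, and Gramian $\Gamma_i$. We assume no bound on heterogeneity.

**Assumption 1 (Stable Clients).** *There is $\beta<1$ such that $A_i\Gamma_iA_i^\top\preceq\beta^2\Gamma_i$ for all $i$.*

We call such a fleet *$\beta$-stable*, and *$\beta$-contractive* if also $\|A_i\|\le\beta$ for all $i$. We omit $\beta$ when its value is irrelevant. By Lemma 1, the assumption holds for any stable clients once the rollouts are long enough. Some condition on $T$ is needed: for $T=1$ and equal initial variances, every method below returns the arithmetic mean of the $A_i$, which can be unstable.

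In each round of `FedSysID`, the server broadcasts a model and averages the clients' updates of it. We call a client update *spectral* if it has the form
$$\Theta\longmapsto\Theta+(\hat C_i-\Theta\hat H_i)\,g(\hat H_i)$$
for a scalar function $g$. Its *weight* is $q(h)\triangleq hg(h)$.

**Assumption 2 (Admissible Weight).** *For a fixed $L>0$, we have $H_i\preceq LI$ for all $i$, and $q:(0,L]\to(0,1]$ is continuous.*

Except in Theorem 6 we use exact moments, so the instabilities below are not sampling effects. Except in Proposition 7(ii), all clients participate in every round. Since $H_i$ is block diagonal, the server's state matrix obeys
$$\bar A_{r+1}=\bar A_r+\frac1M\sum_{i=1}^M(A_i-\bar A_r)\,q(\Gamma_i), \tag{2}$$
and converges to the *federated model*
$$\bar A=\Big(\sum_iA_i\,q(\Gamma_i)\Big)\Big(\sum_iq(\Gamma_i)\Big)^{-1}. \tag{3}$$

The main examples are the following.

- **`FedAvg`:** $K$ gradient steps of constant size $\alpha\le1/L$ give $q_K(h)=1-(1-\alpha h)^K$ and $g_K(h)=\alpha\sum_{k<K}(1-\alpha h)^k$. Infinitely many steps give $q\equiv1$.

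- **`FedProx`:** An exact proximal step with parameter $\mu>0$ gives $q(h)=h/(h+\mu)$.

- **`FedLin`:** Summing the $K$ corrected local steps gives
$$\bar A_{r+1}=\bar A_r+\Big(\frac1M\sum_i(A_i-\bar A_r)\Gamma_i\Big)\bar G,\qquad \bar G=\frac1M\sum_ig_K(\Gamma_i). \tag{4}$$
For $\alpha KL\le1$ this converges to pooled least squares, which is (3) with $q(h)\propto h$.

Two cones of functions govern stability. The first is $\mathcal L=\{h\mapsto ch:c>0\}$. The second is the cone $\mathcal P$ of positive Pick functions,
$$f(h)=\int_{[0,\infty]}k_s(h)\,d\nu(s),\qquad k_s(h)=\frac{(1+s)h}{s+h},\qquad k_\infty(h)=h,$$
where $\nu$ is a finite, nonzero, positive measure. Thus $\mathcal P$ consists of the mixtures of `FedProx` weights, including the limiting cases $1$ and $h$. By Löwner's theorem, these are the positive operator monotone functions on $(0,\infty)$.

For $\mathcal C\in\{\mathcal L,\mathcal P\}$, let $\gamma_n(q,\mathcal C)$ be the infimum of all $\gamma\ge1$ with the following property: for any $h_1,\dots,h_n\in(0,L]$, some $f\in\mathcal C$ satisfies
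$$f(h_j)\le q(h_j)\le\gamma f(h_j),\qquad j=1,\dots,n. \tag{5}$$

**Theorem 2.** *Fix $n\ge1$, $\beta\in(0,1)$ and a weight $q$. Over all fleets with $n$ states that satisfy Assumption 2,*
$$\sup_{\beta\text{-stable}}\rho(\bar A)=\beta\,\phi\big(\gamma_n(q,\mathcal L)\big),\qquad \sup_{\beta\text{-contractive}}\rho(\bar A)=\beta\,\phi\big(\gamma_n(q,\mathcal P)\big).$$
*Here $M$, $p$, $T$ and the variances are arbitrary. Both suprema are approached with $M=2$ and $p=\max\{1,n-1\}$.*

For $n\ge2$ we have $\gamma_n(q,\mathcal L)=\sup g/\inf g$. Hence a spectral update that improves the condition number of a Gram matrix by a factor $\gamma$ can inflate the spectral radius by the factor $\phi(\gamma)$.

We call an update *safe* for a class of fleets if $\bar A$ is stable for every fleet in the class. By Theorem 2, this holds exactly when the corresponding $\gamma_n$ equals $1$.

**Corollary 3.**

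*(i) For $n\ge2$, an update is safe for stable fleets if and only if $q\in\mathcal L$.*

*(ii) An update is safe for contractive fleets in every dimension if and only if $q$ agrees on $(0,L]$ with a function in $\mathcal P$.*

*(iii) Fix $\epsilon>0$. An update that is unsafe for either class fails on two clients of that class with $\|A_1-A_2\|\le\epsilon$ and $\|B_1-B_2\|\le\epsilon$. If $q\notin\mathcal L$, two such stable clients with four states can make $\rho(\bar A)$ exceed any number below $\phi(\gamma_2(q,\mathcal L))^{1/2}$.*

So `FedLin` is safe for all stable fleets, and `FedProx` is safe for all contractive fleets. We next evaluate `FedAvg`.

**Theorem 4.** *Let $2\le K<\infty$ and $0<\alpha\le1/L$. Let $\ell$ be the affine function that agrees with $1/g_K$ at $0$ and $L$. Then*
$$\gamma_n(q_K,\mathcal L)=\frac{\alpha KL}{1-(1-\alpha L)^K}>1\qquad(n\ge2),$$
$$\gamma_n(q_K,\mathcal P)=\begin{cases}1,&n\le2,\\ \max_{0\le h\le L}\ell(h)g_K(h)>1,&n\ge3.\end{cases}$$
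*For $\alpha=1/L$, the two nontrivial values are $K$ and*
$$\max_{x>0}\Big(1+\frac1x\Big)\Big(1-\Big(1+\frac xK\Big)^{-K}\Big). \tag{6}$$

For contractive fleets with three or more states, `FedAvg` is therefore safe at $K=1$ and $K=\infty$. It is unsafe at every $K$ in between, however small its constant step size is.

One may try to repair it with momentum or with a schedule of local step sizes. With $K$ gradient evaluations and fixed coefficients, such methods make $g$ a polynomial of degree at most $K-1$. We call these *$K$-step updates*. A constant $g$ is just a single gradient step.

**Theorem 5.** *Let $n\ge2$. There is a $K$-step update with nonconstant $g$ that is safe for contractive fleets with $n$ states if and only if $K\ge n$. For $n\ge3$ and $K\ge2$, gradient descent with local step sizes $\alpha_1,\dots,\alpha_K\in(0,1/L]$ is never safe.*

Approximate proximal steps are nevertheless nearly safe. If $q$ is within relative error $\zeta<1$ of a function in $\mathcal P$, Theorem 2 gives $\rho(\bar A)\le\beta/\sqrt{1-\zeta^2}$ on $\beta$-contractive fleets.

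With finitely many rollouts, the fixed point of the server iteration is
$$\hat\Theta=[\hat A\;\;\hat B]=\Big(\sum_i\hat C_i\hat H_i^{-1}q(\hat H_i)\Big)\Big(\sum_iq(\hat H_i)\Big)^{-1}.$$

**Theorem 6.** *Suppose that the fleet is $\beta$-stable and $q\in\mathcal L$, or that it is $\beta$-contractive and $q\in\mathcal P$. Let $T\ge2$, $\delta\in(0,1)$, and*
$$\eta=\frac{3\big(\sqrt{2n+p}+\sqrt{2\log(2MT/\delta)}\big)}{\sqrt N},\qquad \theta=\max_i\max\Big\{\sqrt3,\ \|\Theta_i\|,\ \frac{\sigma_{i,w}}{\sigma_{i,x}},\ \frac{\sigma_{i,w}}{\sigma_{i,u}}\Big\}.$$
*If $\eta\le1/2$, then $\rho(\hat A)\le\beta+10\,\theta\eta$ with probability at least $1-\delta$.*

This bound has no heterogeneity term. Finally, we consider the intermediate iterates.

**Proposition 7.** *Let $\bar A_0=0$.*

*(i) With full participation, $\rho(\bar A_r)\le\beta$ for every $r$ in two cases: `FedLin` with $\alpha KL\le1$ on a $\beta$-stable fleet, and any weight in $\mathcal P$ on a $\beta$-contractive fleet.*

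*(ii) Suppose instead that in each round the server adopts the spectral update of one client, drawn independently and uniformly. If $q$ is constant, all iterates are stable on every contractive fleet. If $q$ is not constant, there is a contractive fleet with $n=2$ and $M=4$ for which, almost surely, infinitely many iterates are unstable.*

## 5. Numerical Examples

All numbers in this section are evaluated from the formulas above, with $\alpha=L=1$. The table lists the worst-case factor $\phi(\gamma_n)$ for `FedAvg`.

| Local steps $K$ | 1 | 2 | 10 | 100 | supremum over finite $K$ |
|---|---|---|---|---|---|
| Stable, $n\ge2$ | 1 | 1.061 | 1.739 | 5.050 | $\infty$ |
| Contractive, $n\ge3$ | 1 | 1.0017 | 1.0066 | 1.0083 | 1.0085 |

The quantity (6) increases with $K$ to $\max_x(1+1/x)(1-e^{-x})\approx1.2984$. The same constant appears when gradient flow is compared with ridge regression (Ali, Kolter and Tibshirani, 2019). For contractive fleets the inflation is thus below one percent per time step, and it matters only for lightly damped or rapidly sampled systems.

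In the next two examples we give pairs $(A_i,\Gamma_i)$ and a scale $\beta'<1$. Lemma 10 turns them into clients with state matrices $\beta'A_i$, and we report the limit $T\to\infty$.

**Stable clients:** Let $A_1=\begin{bmatrix}0&4\\1/4&0\end{bmatrix}$ and $\Gamma_1=\operatorname{diag}(1,1/16)$. Obtain the second pair by swapping the two states. Then
$$\rho(\bar A)=\beta'\,\frac{4q(1/16)+q(1)/4}{q(1/16)+q(1)} .$$
For $\beta'=0.8$, both clients have spectral radius $0.8$. `FedLin` returns $0.376$, while `FedAvg` with $K=10$ returns $1.167$.

**Contractive clients:** Let
$$\Gamma_1=\operatorname{diag}(1/52,\,1/5,\,1),\qquad A_1=0.9\,I+0.19\,ae_2^\top,\qquad a=(0.28,\,0,\,0.96)^\top .$$
The rank-one matrices $ae_2^\top$ and $\Gamma_1^{-1/2}ae_2^\top\Gamma_1^{1/2}$ square to zero and have norm at most $1$. Since $0.19=1-0.9^2$, it follows that $\|A_1\|\le1$ and $A_1\Gamma_1A_1^\top\preceq\Gamma_1$. Obtain the second pair by conjugating with $2vv^\top/\|v\|^2-I$, where $v=(5,4,3)^\top$. By (7) below, the federated model has the eigenvalue
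$$\beta'\Big(0.9+\frac{0.19\cdot17.12\,q(1/5)}{25\,q(1/52)+16\,q(1/5)+9\,q(1)}\Big).$$
For $\beta'=0.999$ and `FedAvg` with $K=10$, this equals $1.0038$.

## 6. Conclusions

The choice of client update in `FedSysID` determines whether stable clients yield a stable model. We computed the worst case for every spectral update. Pooled least squares, and hence `FedLin`, is safe for stable fleets. Mixtures of proximal steps are safe for contractive fleets. Constant-step `FedAvg` with $2\le K<\infty$ is safe for neither class once $n\ge3$.

Two questions remain open. Corollary 3 shows that instability occurs at every heterogeneity level, but it does not give the exact worst case for a prescribed $\epsilon$. Also, Theorem 6 requires on the order of $n+p$ rollouts per client, and we do not know whether `FedProx` remains safe for large fleets with less local data.

## 7. Appendix

### 7.1 Proof of Lemma 1

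The identity follows by averaging $P_{t+1}=AP_tA^\top+V$ over $t=0,\dots,T-1$. Its right side is at least $(\sigma_w^2-\|P_T\|/T)I$, which is positive definite under the stated condition. Hence $\|\Gamma^{-1/2}A\Gamma^{1/2}\|<1$. The last claim holds because $\rho(A)\le\|\Gamma^{-1/2}A\Gamma^{1/2}\|$. ∎

### 7.2 Auxiliary results

The first lemma is the classical interpolation property of Pick functions.

**Lemma 8.** *Let $H,H'\succ0$, possibly of different sizes. If $\|S\|\le c$ and $SHS^\top\preceq c^2H'$, then $Sf(H)S^\top\preceq c^2f(H')$ for all $f\in\mathcal P$.*

*Proof.* For $0<s<\infty$, diagonalizing $H$ gives
$$v^\top k_s(H)v=(1+s)\min_{a+b=v}\big(\|a\|^2+s^{-1}b^\top Hb\big).$$
Take the optimal decomposition $v=a+b$ for $H'$, and use $S^\top v=S^\top a+S^\top b$ in the formula for $H$. This proves the claim for $k_s$. The cases $s=0$ and $s=\infty$ are the hypotheses. Now integrate over $s$. ∎

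The next result is due to Ameur (2003). See Ameur (2014), Theorem 2.1 with Lemma 1.1, and Section 2.6 there for real scalars.

**Lemma 9.** *Let $\Gamma\succ0$ and $v,v'\in\mathbb R^n$ satisfy $v'^\top k_s(\Gamma)v'\le v^\top k_s(\Gamma)v$ for all $s>0$. Then there is a real matrix $A$ with $A^\top v=v'$, $\|A\|\le1$ and $A\Gamma A^\top\preceq\Gamma$.*

Call $(A,\Gamma)$ an *admissible pair* if $0\prec\Gamma\preceq LI$ and $A\Gamma A^\top\preceq\Gamma$. Formula (3) defines $\bar A$ for any family of such pairs. These families can be approximated by actual fleets.

**Lemma 10.** *Let $(A_i,\Gamma_i)$ be admissible pairs and let $0<\beta'<\beta<1$. There are clients with state matrices $\beta'A_i$, with $p=\max\{1,n-1\}$, and with*
$$\|B_i\|^2\le\|\Gamma_i-\beta'^2A_i\Gamma_iA_i^\top\|/L,$$
*that satisfy Assumption 2 and whose Gramians tend to $\Gamma_i$ as $T\to\infty$. Their federated model tends to $\beta'\bar A$. For large $T$ the fleet is $\beta$-stable, and it is $\beta$-contractive if all $\|A_i\|\le1$.*

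*Proof.* Drop the index $i$ and put $V=\Gamma-\beta'^2A\Gamma A^\top\succ0$. Set $\sigma_w^2=\lambda_{\min}(V)$, $\sigma_u^2=L$ and $\sigma_x^2=\lambda_{\min}(\Gamma)$. The matrix $V-\sigma_w^2I$ is positive semidefinite of rank at most $n-1$, so it equals $LBB^\top$ for some $B\in\mathbb R^{n\times p}$. Then
$$\Gamma-P_t=\beta'^{2t}A^t(\Gamma-P_0)(A^t)^\top .$$
Hence $P_t\preceq\Gamma$ and $P_t\to\Gamma$. The remaining claims follow by continuity and $\beta'<\beta$. ∎

The main construction is the following.

**Lemma 11.** *If $1<\gamma<\gamma_n(q,\mathcal C)$, there are two admissible pairs for which $\bar A$ has a real eigenvalue $\lambda>\phi(\gamma)$. They satisfy $A_i\Gamma_iA_i^\top=\Gamma_i$ if $\mathcal C=\mathcal L$, and $\|A_i\|\le1$ if $\mathcal C=\mathcal P$.*

*Proof.* **Separation.** Choose $h_1,\dots,h_n$ for which (5) has no solution, and put $q_j=q(h_j)$. The set
$$\mathcal C_h=\{(f(h_j))_j:f\in\mathcal C\}\cup\{0\}$$
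is a closed convex cone, because it is generated by a compact subset of the open positive orthant. It does not meet the box $\prod_j[q_j/\gamma,q_j]$. So there is $c\in\mathbb R^n$ whose inner product is nonnegative with all of $\mathcal C_h$ and negative with every point of the box. Put
$$c_+=\sum_{c_j>0}c_jq_j,\qquad c_-=\sum_{c_j<0}|c_j|q_j .$$
The maximum of the inner product over the box is $c_+-c_-/\gamma$. Therefore $c_->\gamma c_+$.

**The first pair.** Let $\Gamma=\operatorname{diag}(h_j)$ and $Q=q(\Gamma)$. Define $v,v'\in\mathbb R^n$ by
$$(v_j,v_j')=\begin{cases}\sqrt{c_j}\,(\sqrt\gamma,1),&c_j\ge0,\\ \sqrt{|c_j|}\,(1,\sqrt\gamma),&c_j<0.\end{cases}$$
Then $v_j^2-v_j'^2=(\gamma-1)c_j$, so $v'^\top f(\Gamma)v'\le v^\top f(\Gamma)v$ for all $f\in\mathcal C$. Moreover,
$$\frac{v'^\top Qv}{v^\top Qv}=\frac{\sqrt\gamma\,(c_++c_-)}{\gamma c_++c_-}=\phi(\gamma)+\frac{(\gamma-1)(c_--\gamma c_+)}{2\sqrt\gamma\,(\gamma c_++c_-)}>\phi(\gamma).$$

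If $\mathcal C=\mathcal P$, take $A$ from Lemma 9. If $\mathcal C=\mathcal L$, scale $v'$ up until $v'^\top\Gamma v'=v^\top\Gamma v$, which can only increase the ratio above. Then take $A=\Gamma^{1/2}O\Gamma^{-1/2}$, where $O$ is orthogonal and $O^\top\Gamma^{1/2}v=\Gamma^{1/2}v'$. In both cases $A^\top v=v'$, and $(A,\Gamma)$ has the required properties.

**The second pair.** Let $J=2vv^\top/\|v\|^2-I$, a symmetric orthogonal matrix. The pair $(JAJ,J\Gamma J)$ has the same properties, and its weight matrix is $JQJ$. For every matrix $S$,
$$v^\top(S+JSJ)=v^\top S(I+J)=\frac{2\,v^\top Sv}{\|v\|^2}\,v^\top .$$
Applying this to $S=AQ$ and $S=Q$ in (3) gives
$$v^\top\bar A=\frac{v^\top AQv}{v^\top Qv}\,v^\top . \tag{7}$$
Since $v^\top A=v'^\top$, this eigenvalue exceeds $\phi(\gamma)$. ∎

### 7.3 Proof of Theorem 2

Let $\mathcal C=\mathcal L$ in the stable case and $\mathcal C=\mathcal P$ in the contractive case. Write $\gamma_n=\gamma_n(q,\mathcal C)$.

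**Upper bound.** We may assume $\gamma_n<\infty$. Fix $\gamma>\gamma_n$ and a client $i$. Choose $f\in\mathcal C$ satisfying (5) on the spectrum of $\Gamma_i$, and put $F=f(\Gamma_i)$ and $Q_i=q(\Gamma_i)$. Then $A_iFA_i^\top\preceq\beta^2F$, by Assumption 1 in the stable case and by Lemma 8 in the contractive case.

The scalar inequality $(q-f)(\gamma f-q)\ge0$ gives $\gamma F+Q_i^2F^{-1}\preceq(\gamma+1)Q_i$. Hence, for $v\in\mathbb C^n$,
$$|v^*A_iQ_iv|\le\beta\,(v^*Fv)^{1/2}(v^*Q_i^2F^{-1}v)^{1/2}\le\frac{\beta}{2\sqrt\gamma}\,v^*(\gamma F+Q_i^2F^{-1})v\le\beta\phi(\gamma)\,v^*Q_iv .$$
If $v^*\bar A=\lambda v^*$ with $v\ne0$, then (3) gives $\lambda\sum_iv^*Q_iv=\sum_iv^*A_iQ_iv$. Thus $|\lambda|\le\beta\phi(\gamma)$. Let $\gamma\downarrow\gamma_n$.

**Lower bound.** If $\gamma_n=1$, apply Lemma 10 to two copies of $(I,LI)$. Otherwise apply it to the pairs of Lemma 11. Then let $T\to\infty$, $\beta'\uparrow\beta$ and, in the second case, $\gamma\uparrow\gamma_n$. ∎

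### 7.4 Proof of Corollary 3

(i) The ratio $\sup g/\inf g$ equals $1$ exactly when $g$ is constant.

(ii) If $q\in\mathcal P$, then every $\gamma_n(q,\mathcal P)$ equals $1$. Conversely, suppose they all equal $1$, and let $(h_j)$ be dense in $(0,L]$. Choose $f_n\in\mathcal P$ with $f_n\le q\le(1+1/n)f_n$ at $h_1,\dots,h_n$.

Since $k_s(h_1)\ge\min\{1,h_1\}$, the representing measures have bounded mass. A subsequence converges weakly on the compact space $[0,\infty]$. The limit defines $f\in\mathcal P$ with $f(h_j)=q(h_j)$ for all $j$, and continuity gives $f=q$ on $(0,L]$.

(iii) Take the pairs of Lemma 11 and replace $A_i$ by $(1-\tau)I+\tau A_i$, where $0<\tau<1$. Admissibility and contractivity are preserved by convexity, and the eigenvalue becomes $1+\tau(\lambda-1)>1$. Apply Lemma 10, choosing first $\tau$ small, then $\beta'$ close to $1$, and then $T$ large. Both state matrices are close to $I$, both input matrices are close to $0$, and the federated model is unstable.

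For the last claim, take the pairs of Lemma 11 with $n=2$ and $\mathcal C=\mathcal L$, and set
$$\tilde A_i=\begin{bmatrix}0&\tau A_i\\ \tau^{-1}I&0\end{bmatrix},\qquad \tilde\Gamma_i=\operatorname{diag}(\tau^2\Gamma_i,\Gamma_i).$$
Then $\tilde A_i\tilde\Gamma_i\tilde A_i^\top=\tilde\Gamma_i$ and $\|\tilde A_1-\tilde A_2\|=\tau\|A_1-A_2\|$. Formula (3) gives the matrix $\begin{bmatrix}0&\tau\bar A\\ \tau^{-1}I&0\end{bmatrix}$, whose square is $\operatorname{diag}(\bar A,\bar A)$. Its spectral radius therefore exceeds $\phi(\gamma)^{1/2}$. Choose $\tau$ small and apply Lemma 10 with $\beta'$ close to $1$, so that $\|B_i\|^2\le1-\beta'^2$. ∎

### 7.5 Proof of Theorem 4

The function $g_K$ decreases strictly from $\alpha K$ to $q_K(L)/L$ on $[0,L]$. This gives the formula for $\mathcal L$.

Since $q_K$ increases and $q_K/h$ decreases, the line through any two points of the graph of $q_K$ has nonnegative slope and intercept. It therefore belongs to $\mathcal P$, and $\gamma_n(q_K,\mathcal P)=1$ for $n\le2$.

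For $n\ge3$, we first show that $\psi=1/g_K$ is strictly convex. With $S(y)=\sum_{k<K}y^k$, it suffices to prove $2S'^2-SS''>0$ for $y>0$. After symmetrizing, the coefficient of $y^{m-2}$ in this polynomial is
$$\sum_{\substack{j+k=m\\0\le j,k<K}}\Big(3jk-\frac{m(m-1)}2\Big).$$
Without the restriction $j,k<K$ this sum is zero. The restriction removes the terms with the smallest values of $jk$, so every coefficient is nonnegative. The leading coefficient is $K(K-1)>0$.

Thus $\ell\ge\psi$, strictly inside $(0,L)$, and $\gamma^*=\max\ell/\psi>1$. The function $\ell$ has positive slope and intercept, so $f(h)=h/\ell(h)$ belongs to $\mathcal P$. It satisfies $1\le q_K/f=\ell/\psi\le\gamma^*$. Hence $\gamma_n(q_K,\mathcal P)\le\gamma^*$.

Conversely, let $f\in\mathcal P$ and $G(h)=f(h)/h=\int\frac{1+s}{s+h}\,d\nu(s)$. The Cauchy–Schwarz inequality gives $2G'^2\le GG''$, so $1/G$ is concave. Suppose that (5) holds at three points $h_0<h<L$. Then $1/G\ge\psi$ at $h_0$ and $L$, while $1/G(h)\le\gamma\psi(h)$. By concavity, $\gamma\psi(h)$ is at least the value at $h$ of the chord of $\psi$ over $[h_0,L]$. Letting $h_0\downarrow0$ and maximizing over $h$ gives $\gamma_n(q_K,\mathcal P)\ge\gamma^*$.

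For $\alpha=1/L$ and $s=h/L$,
$$\ell(h)g_K(h)=\Big(1+\frac{1-s}{Ks}\Big)\big(1-(1-s)^K\big).$$
The substitution $x=Ks/(1-s)$ gives (6). ∎

### 7.6 Proof of Theorem 5

Let $\Pi$ be the cone of real polynomials of degree at most $n-1$ that are nonnegative on $[0,\infty)$. We claim that a polynomial $g$ has $\gamma_n(q,\mathcal P)=1$ if and only if
$$\frac{d^{n-1}}{dx^{n-1}}\big[\pi(x)g(-x)\big]\ge0\qquad\text{for all }\pi\in\Pi\text{ and }x\in[-L,0]. \tag{8}$$

Since the cone $\mathcal P_h$ from Lemma 11 is closed, $\gamma_n=1$ means that $(q(h_j))_j\in\mathcal P_h$ for all distinct $h_1,\dots,h_n$. By partial fractions, the relation
$$\sum_j\frac{c_jh_j}{s+h_j}=\frac{\pi(s)}{\prod_j(s+h_j)}$$
is a bijection between vectors $c$ in the dual cone of $\mathcal P_h$ and polynomials $\pi\in\Pi$. Under this bijection,
$$\sum_jc_jq(h_j)=\sum_j\frac{\pi(-h_j)\,g(h_j)}{\prod_{k\ne j}(h_k-h_j)} .$$
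The right side is the divided difference of $\pi(x)g(-x)$ at the nodes $-h_j$. All these divided differences are nonnegative exactly when (8) holds. The claim follows by cone duality.

**Necessity.** Write $g(-x)=\sum_km_kx^k$. The reversal $\tilde\pi(y)=y^{n-1}\pi(1/y)$ maps $\Pi$ onto itself. At $x=0$, condition (8) says that $\sum_k\tilde\pi_km_k\ge0$, where $\tilde\pi_k$ are the coefficients of $\tilde\pi$. Taking $\tilde\pi(y)=y^{k-1}(y-t)^2$ for all real $t$ yields
$$m_k^2\le m_{k-1}m_{k+1},\qquad1\le k\le n-2 . \tag{9}$$
If $1\le\deg g\le n-2$, then (9) fails at $k=\deg g$. So a safe nonconstant $g$ requires $K\ge n$.

For gradient descent, $q(h)=1-\prod_k(1-\alpha_kh)$. Thus $m_k$ is the elementary symmetric polynomial of degree $k+1$ in the step sizes. Newton's inequality gives $m_1^2>m_0m_2$, which violates (9) when $n\ge3$.

**Sufficiency.** Let $\omega(x)=\sum_{k<n}x^k/(k+1)$. For nonzero $\pi\in\Pi$,
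$$(\pi\omega)^{(n-1)}(0)=(n-1)!\int_0^1\tilde\pi(y)\,dy>0 .$$
The elements of $\Pi$ of unit norm form a compact set. Hence there is $x_0>0$ such that $(\pi\omega)^{(n-1)}\ge0$ on $[-x_0,0]$ for all $\pi\in\Pi$.

Set $g(h)=a\,\omega(-ah)$, with $a>0$ so small that $aL\le x_0$ and $0<q\le1$ on $(0,L]$. Since $\Pi$ is invariant under positive rescaling of the variable, (8) holds. This $g$ has degree $n-1$. ∎

### 7.7 Proof of Theorem 6

We use Corollary 5.35 of Vershynin (2010). It states that the singular values of an $N\times d$ standard Gaussian matrix lie within $\sqrt d+s$ of $\sqrt N$ with probability at least $1-2e^{-s^2/2}$.

For each $i$ and $t$, apply this to the whitened vectors $(z_t,w_t)\in\mathbb R^{2n+p}$, which are independent across rollouts. Take a union bound and average over $t$. With probability at least $1-\delta$, each client's joint sample covariance lies between $1-\eta$ and $1+\eta$ times $\operatorname{diag}(H_i,\sigma_{i,w}^2I)$. In particular,
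$$(1-\eta)H_i\preceq\hat H_i\preceq(1+\eta)H_i,\qquad\Big\|\frac{W_iZ_i^\top}{NT}H_i^{-1/2}\Big\|\le\eta\,\sigma_{i,w}.$$

The local error $E_i=\hat C_i\hat H_i^{-1}-\Theta_i$ therefore satisfies $\|E_iH_i^{1/2}\|\le2\eta\sigma_{i,w}$. Since $H_i\succeq\sigma_{i,w}^2\theta^{-2}I$, we obtain
$$\|E_i\|\le2\theta\eta,\qquad E_iH_iE_i^\top\preceq(2\theta\eta)^2\Gamma_i .$$
Also, $T\ge2$ gives $\sigma_{i,u}^2B_iB_i^\top\preceq2\Gamma_i$, so $\Theta_iH_i\Theta_i^\top\preceq3\Gamma_i\preceq\theta^2\Gamma_i$.

Put $F_i=q(\Gamma_i)$, $Q_i=q(H_i)$ and $\hat Q_i=q(\hat H_i)$. Since $\mathcal L\subset\mathcal P$, Lemma 8 applies in both cases. With $S=E_i$, $S=\Theta_i$ and $S=I$, it gives
$$\|F_i^{-1/2}E_iQ_i^{1/2}\|\le2\theta\eta,\qquad\|F_i^{-1/2}\Theta_iQ_i^{1/2}\|\le\theta,\qquad(1-\eta)Q_i\preceq\hat Q_i\preceq(1+\eta)Q_i .$$

Let $F$, $Q$ and $\hat Q$ denote the sums over $i$. By the Cauchy–Schwarz inequality, any matrices $S_i$ satisfy
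$$\Big\|F^{-1/2}\Big(\sum_iS_i\Big)Q^{-1/2}\Big\|\le\max_i\|F_i^{-1/2}S_iQ_i^{-1/2}\| . \tag{10}$$
Thus $\bar\Theta=(\sum_i\Theta_iQ_i)Q^{-1}$ satisfies $\|F^{-1/2}\bar\Theta Q^{1/2}\|\le\theta$. As in Section 7.3, we have $A_iF_iA_i^\top\preceq\beta^2F_i$. So (10), with $F_i$ in place of $Q_i$, also gives $\|F^{-1/2}\bar AF^{1/2}\|\le\beta$.

Now write
$$(\hat\Theta-\bar\Theta)\hat Q=\sum_iE_i\hat Q_i+\sum_i\Theta_i(\hat Q_i-Q_i)-\bar\Theta(\hat Q-Q).$$
In the norm $\|F^{-1/2}(\cdot)Q^{-1/2}\|$, the three terms are at most $3\theta\eta$, $\theta\eta$ and $\theta\eta$. Since $\|Q^{1/2}\hat Q^{-1}Q^{1/2}\|\le2$, it follows that
$$\|F^{-1/2}(\hat\Theta-\bar\Theta)Q^{1/2}\|\le10\,\theta\eta .$$
The matrix $Q$ is block diagonal with first block $F$. Restricting to the first $n$ columns gives $\rho(\hat A)\le\|F^{-1/2}\hat AF^{1/2}\|\le\beta+10\,\theta\eta$. ∎

### 7.8 Proof of Proposition 7

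(i) For (2), let $F=\frac1M\sum_iq(\Gamma_i)$ and $G=I$. For (4), let $F=\frac1M\sum_i\Gamma_i$ and $G=\bar G\preceq\alpha KI$. In both cases $0\prec F^{1/2}GF^{1/2}\preceq I$, and
$$F^{-1/2}\bar A_rF^{1/2}=\big(F^{-1/2}\bar AF^{1/2}\big)\big(I-(I-F^{1/2}GF^{1/2})^r\big).$$
The first factor has norm at most $\beta$, as shown in Section 7.7. The second has norm at most $1$.

(ii) If $q$ is constant, each iterate is a convex combination of $0$ and the $A_i$, so its norm is at most $\beta$.

Otherwise, choose $h_1,h_2$ with $q(h_1)<q(h_2)$. Let $R_1,R_2,R_3$ be the orthogonal projections onto three unit vectors in $\mathbb R^2$ at mutual angles of $120^\circ$. Consider the pairs
$$(A_j,\Gamma_j)=\big(I,\ h_1R_j+h_2(I-R_j)\big)\quad(j=1,2,3),\qquad(A_4,\Gamma_4)=(0,\ h_1I).$$
Starting from $0$, visit each of clients $1,2,3$ in turn $k$ times. The result is
$$I-\prod_{j=1}^3\big(I-q(\Gamma_j)\big)^k .$$
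Divided by $(1-q(h_1))^{3k}$, the product tends to $R_1R_2R_3$, whose trace is $-1/8$. For some fixed large $k$, the result therefore has trace greater than $2$ and is unstable.

By continuity, the same holds for a contractive fleet from Lemma 10 with $\beta'$ close to $1$ and $T$ large, and for all starting points in a neighborhood of $0$. Each client update is a strict affine contraction, so the iterates are uniformly bounded. A fixed number of visits to client $4$ thus brings any iterate into that neighborhood. The resulting finite sequence of visits occurs infinitely often, almost surely. ∎
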